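# DIRECTIONAL METRIC REGULARITY AND CRITICAL VALUES OF SQUARE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A mapping that is metrically regular in one direction need not be metrically regular. We ask how extensive this failure can be when there are as many equations as unknowns. Let $F:\mathbf R^n\to\mathbf R^n$ be locally Lipschitz, and assume that $n\le2$ or that $F$ is directionally differentiable. We prove that directional metric regularity of $F$ is equivalent to a bound on the inverse Jacobian together with a divergence inequality. It follows that regularity in a single direction yields an error bound in all directions at the reference solution, and a bound on the number of nearby solutions. Locally, the right-hand sides at which ordinary metric regularity fails form exactly a finite union of Lipschitz hypersurfaces, and $F$ is strongly regular on an open set of full measure. We give applications to generalized equations. In contrast, a Lipschitz mapping with more unknowns than equations can be directionally regular throughout an open set and metrically regular nowhere.

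**Key words.** Directional metric regularity, strong regularity, critical value, error bound, number of solutions, generalized equation.

**AMS subject classifications.** 49J53, 49K40, 90C31.

## 1 Introduction. Directional Openness

Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz-continuous near $x_0$, and put $y_0=F(x_0)$. We study the equation
$$F(x)=y \tag{1.1}$$
for $(x,y)$ near $(x_0,y_0)$, under the following condition of Arutyunov, Avakov and Izmailov [2, Definition 3.1]. Norms are Euclidean, and $B_r(x)$ and $\bar B_r(x)$ are the open and closed balls.

**Definition 1.1** A multifunction $\Psi$ is *metrically regular at* $(x_0,y_0)\in\operatorname{graph}\Psi$ *in a direction* $\bar y$, with constants $c>0$ and $\delta>0$, if
$$\operatorname{dist}(x,\Psi^{-1}(y))\le c\operatorname{dist}(y,\Psi(x))$$
for all $(x,y)$ near $(x_0,y_0)$ such that $y\in\Psi(x)+\operatorname{cone}B_\delta(\bar y)$.

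The case $\bar y=0$ is ordinary metric regularity, at the rate $c$. An example in [2] shows that the directional property is strictly weaker. Our question is how much weaker it can be. If (1.1) is regular in one direction only, what happens in the other directions, and where does ordinary regularity fail?

For smooth $F$ the two properties coincide, since both mean that $F'(x_0)$ is invertible. For nonsmooth $F$ they differ. The mapping $F(x)=(|x_1|,\dots,|x_n|)$ is regular at $0$ in every direction with positive components. Its number of solutions jumps from $0$ to $2^n$ across the boundary of the positive orthant, and ordinary regularity fails exactly over that boundary. We show that this behavior is typical.

Much is known when $\bar y=0$. Solutions of a metrically regular Lipschitz system are isolated if $F$ is directionally differentiable (Fusek [10]) or if $n=2$ (see [13]). Such a mapping is open and discrete, hence coherently oriented [22], and its multiplicity can be bounded by comparing volumes [16]. For structured generalized equations, metric regularity even implies strong regularity; see [7, 15, 19].

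When $\bar y\ne0$, the mapping need not be open or coherently oriented, and this theory does not apply to it. Directional regularity and directional openness have been characterized through slopes and coderivatives [12, 18, 6]. To our knowledge, those results say nothing about the number of solutions or the set where ordinary regularity fails. Ioffe's Sard theorem [11] controls that set for tame mappings, but we assume no tameness.

Throughout the paper,
$$K=\operatorname{cl}\operatorname{cone}B_\delta(\bar y),\qquad \alpha=\min\{1,\delta/\|\bar y\|\},\qquad \theta=\frac{\operatorname{mes}(K\cap B_1(0))}{\operatorname{mes}B_1(0)},$$
with $\alpha=1$ if $\bar y=0$. Thus $\alpha$ is the radius of the conic neighborhood from [2], truncated at $1$. We call $F$ *$K$-open at the rate $c$* on an open set $\Omega$ if
$$F(x)+k\in F(\bar B_{c\|k\|}(x))\quad\text{whenever }k\in K\text{ and }\bar B_{c\|k\|}(x)\subset\Omega. \tag{1.2}$$
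By compactness of closed balls, Definition 1.1 holds for $F$ if and only if (1.2) holds on some neighborhood of $x_0$.

Property (1.2) allows each solution to be continued as $y$ moves along $K$. It does not say that different solutions have different continuations, and this is the main difficulty.

In Section 2 we introduce a divergence condition which controls such merging. Under this condition, Theorem 2.1 gives a two-sided error bound, a bound on the number of solutions, and an exact description of the critical values. In Section 3 we prove that the condition is equivalent to directional metric regularity if $n\le2$ or $F$ is directionally differentiable (Theorem 3.1). We also show that the constants are sharp, and that the picture breaks down for underdetermined systems. Section 4 treats generalized equations.

For $n\ge3$ and merely Lipschitz $F$, we prove only that the divergence condition is sufficient. Its necessity would include, for $\bar y=0$, the discreteness question raised in [3], which we do not address.

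## 2 Structure Theorem

Let $F$ be Lipschitz-continuous on an open set $\Omega\subset\mathbf R^n$. Put $J=\det F'$, and let $N(y,A)$ be the number of solutions of (1.1) in $A$. For compact $A$, put $A^r=\{x\mid\operatorname{dist}(x,A)\le r\}$. We use four classical facts.

* **Area formula** [8]. For Borel $g\ge0$, $\int_\Omega g|J|\,dx=\int\sum_{x\in F^{-1}(y)}g(x)\,dy$.
* **Degree formula** [9]. If $U$ is bounded and open and $\operatorname{cl}U\subset\Omega$, then $\deg(F,U,y)=\sum_{x\in U\cap F^{-1}(y)}\operatorname{sgn}J(x)$ for a.e. $y\notin F(\partial U)$.
* **Properties of minors** [5]. For the adjugate matrix, $\operatorname{div}((\operatorname{adj}F')k)=0$ in distributions for each $k\in\mathbf R^n$. If uniformly Lipschitz mappings $F_j$ converge uniformly to $F$, then $\operatorname{adj}F_j'\to\operatorname{adj}F'$ weakly* in $L^\infty$.
* **Černavskii–Väisälä theorem** [22], [20, Section I.4]. A continuous open mapping with discrete fibers, from a connected open subset of $\mathbf R^n$ into $\mathbf R^n$, is sense-preserving or sense-reversing. In particular, its Jacobian does not change sign.

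Note also that every $y\in\mathbf R^n$ can be written as
$$y=k'-k,\qquad k,k'\in K,\qquad \|k\|+\|k'\|\le\|y\|/\alpha. \tag{2.1}$$
This is trivial if $y\in\pm K$. Otherwise, take $k$ and $k'$ on the two boundary rays of $K$ in the plane spanned by $y$ and $\bar y$. The component of $y$ orthogonal to $\bar y$ then has norm $\alpha(\|k\|+\|k'\|)$.

**Definition 2.1** The mapping $F$ satisfies the *divergence condition* on $\Omega$, for $K$ and $c$, if the following two properties hold. First, for a.e. $x\in\Omega$ the matrix $F'(x)$ is invertible and
$$\|F'(x)^{-1}k\|\le c\|k\|\quad\forall\,k\in K. \tag{2.2}$$
Second, the vector fields $\xi_k=|J|(F')^{-1}k=(\operatorname{sgn}J)(\operatorname{adj}F')k$ satisfy $\operatorname{div}\xi_k\ge0$ for all $k\in K$, that is,
$$\int\langle\nabla\varphi,\xi_k\rangle\,dx\le0\quad\forall\,\varphi\in C_c^\infty(\Omega),\ \varphi\ge0. \tag{2.3}$$

The condition is local. Since $\xi_k$ is bounded, (2.3) extends to nonnegative Lipschitz $\varphi$ with compact support. If $J$ has constant sign, (2.3) holds with equality.

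For piecewise affine $F$, (2.3) concerns only the facets between cells of opposite orientation. It says that $(F')^{-1}k$ points away from each such facet, or along it, on both sides. Thus pairs of solutions may be created as $y$ moves along $K$, but may not be destroyed.

**Proposition 2.1** *Let $F$ satisfy the divergence condition on $\Omega$. Then:*

(a) *$F$ is $K$-open on $\Omega$ at the rate $c$.*

(b) *Let $A\subset\Omega$ be compact, and let $N(y_j,A^{\eta_j})\ge m$ for some sequences $y_j\to y$ and $\eta_j\to0$, $\eta_j\ge0$. Then $N(y+k,A^{c\|k\|})\ge m$ for a.e. $k\in K$ such that $A^{c\|k\|}\subset\Omega$.*

(c) *If $r,\rho>0$, $\bar B_{r+c\rho}(x)\subset\Omega$, and $|J|\le b$ a.e. on this ball, then $N(y,\bar B_r(x))\le b\,(c+r/\rho)^n/\theta$ for every $y$.*

**Proof.** Let $A$ be compact, $k\in K$ and $A^{c\|k\|}\subset\Omega$. We first show that
$$N(y+k,A^{c\|k\|})\ge N(y,A)\quad\text{for a.e. }y. \tag{2.4}$$
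The test function is of the type used by Kruzhkov [14] for conservation laws. Fix a small $\eta>0$ and a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. For $d=\operatorname{dist}(\cdot,A)$, a nonnegative $\psi\in C_c^\infty(\mathbf R^n)$ and $t\in[0,1]$, put
$$\varphi_t(x)=\chi(d(x)-ct\|k\|)\,\psi(F(x)-tk).$$
By (2.2), almost everywhere,
$$\partial_t\varphi_t+\langle\nabla\varphi_t,(F')^{-1}k\rangle=\chi'\cdot\big(\langle\nabla d,(F')^{-1}k\rangle-c\|k\|\big)\cdot\psi\ge0.$$
Multiply by $|J|$, integrate, and use (2.3). It follows that $\int\varphi_t|J|\,dx$ is nondecreasing in $t$. Comparing $t=0$ with $t=1$, letting $\eta\to0$ and applying the area formula, we get
$$\int N(y+k,A^{c\|k\|})\psi(y)\,dy\ge\int N(y,A)\psi(y)\,dy.$$
This proves (2.4).

(a) Take $A=\bar B_\eta(x)$. Since $J\ne0$ a.e., $F(A)$ has positive measure. By (2.4) there are $x'\in A$ and $x''\in\bar B_{\eta+c\|k\|}(x)$ with $F(x'')=F(x')+k$. Letting $\eta\to0$ gives (1.2).

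(b) By (a), $N(y',A^{\eta_j+1/j})\ge m$ for all $y'\in y_j+K$ close to $y_j$, and these $y'$ form a set of positive measure. Replace $\eta_j$ by $\eta_j+1/j$. By (2.4) and Fubini's theorem, we may then move $y_j$ by at most $1/j$ so that
$$N(y_j+k',A^{\eta_j+c\|k'\|})\ge m$$
for all $k'\in K$ outside a null set $Z_j$, provided $A^{\eta_j+c\|k'\|}\subset\Omega$.

Almost every $k\in K$ has three properties: it lies in $\operatorname{int}K$; $k_j=k+y-y_j\notin Z_j$ for all $j$; and the fiber $F^{-1}(y+k)$ is locally finite. For such $k$ with $A^{c\|k\|}\subset\Omega$, we have $N(y+k,A^{\eta_j+c\|k_j\|})\ge m$ for large $j$. Let $j\to\infty$.

(c) Suppose that $N(y,\bar B_r(x))\ge m$. Apply (b) with $y_j=y$ and $\eta_j=0$, and integrate over $k\in K\cap B_\rho(0)$. The area formula gives $m\theta\rho^n\le b(r+c\rho)^n$. ■

Where the number of solutions stays constant, regularity in one direction becomes regularity in all directions.

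**Proposition 2.2** *Let $F$ satisfy the divergence condition on $\Omega$. Let $U$ be a ball with $\operatorname{cl}U\subset\Omega$, and let $W$ be an open ball disjoint from $F(\partial U)$. If $N(\cdot,U)$ is a.e. constant on $W$, then $F$ is metrically regular at the rate $c/\alpha$ at every point of $U\cap F^{-1}(W)$.*

**Proof.** Put $U_W=U\cap F^{-1}(W)$ and let $k\in K$. For $\psi\in C_c^\infty(W)$, the function $\psi\circ F$ has compact support in $U_W$, and
$$\int_{U_W}\langle\nabla(\psi\circ F),\xi_k\rangle\,dx=\int N(y,U)\langle\nabla\psi(y),k\rangle\,dy=0.$$
Given a nonnegative $\varphi\in C_c^\infty(U_W)$, choose $\psi$ with $\psi\circ F\ge\varphi$ on $U_W$. Applying (2.3) to $\varphi$ and to $\psi\circ F-\varphi$ shows that equality holds in (2.3) for $\varphi$. By linearity in $k$, it holds for all $k\in\mathbf R^n$.

Moreover, $\|(F')^{-1}\|\le c/\alpha$ a.e., by (2.1) and (2.2). Hence $F$ satisfies the divergence condition on $U_W$ for the cone $\mathbf R^n$ and the constant $c/\alpha$. Proposition 2.1(a) completes the proof. ■

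Recall that $F$ is *strongly regular* at $x$ if $F^{-1}$ has a single-valued Lipschitz localization around $(F(x),x)$.

**Theorem 2.1** *Let $F$ be Lipschitz-continuous and satisfy the divergence condition near $x_0$. Put $J_0=\operatorname{ess\,lim\,sup}_{x\to x_0}|J(x)|$. Then there exist open balls $U$ and $V$ centered at $x_0$ and $y_0$, and integers $m,p\ge0$, with the following properties.*

(i) *For all $x\in U$,*
$$\|x-x_0\|\le\frac c\alpha\,\|F(x)-y_0\|. \tag{2.5}$$

(ii) *For all $y$,*
$$N(y,U)\le m+2p\le c^nJ_0/\theta. \tag{2.6}$$

(iii) *There are sets $G_1\supset\dots\supset G_p$, each a strict epigraph in the direction $\bar y$ of a Lipschitz function on $\bar y^\perp$, whose boundaries $\Gamma_i$ pass through $y_0$. With $\Gamma=\bigcup_i\Gamma_i$ and*
$$\nu(y)=m+2\,\#\{i\mid y\in G_i\},$$
*we have $N(y,U)\le\nu(y)$ for all $y\in V\setminus\Gamma$. Equality holds on an open set $V_0\subset V\setminus\Gamma$ of full measure in $V$.*

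(iv) *If $y\in V\setminus\Gamma$, then $F$ is metrically regular at the rate $c/\alpha$ at every solution of (1.1) in $U$. If $y\in V\cap\Gamma$, then there is a solution in $U$ at which $F$ is not metrically regular.*

(v) *$F$ is strongly regular at every point of $U\cap F^{-1}(V_0)$. This set is open and has full measure in $U\cap F^{-1}(V)$.*

**Proof.** Put
$$M=\lim_{r\to0}\max_yN(y,B_r(x_0)).$$
By Proposition 2.1(c), with $\rho$ small and $r/\rho\to0$, we have $1\le M\le c^nJ_0/\theta$. Fix a small $r$ for which the maximum equals $M$. Proposition 2.1(b) with $A=\{x_0\}$ gives
$$N(y_0+k',\bar B_{c\|k'\|}(x_0))=M\quad\text{for a.e. }k'\in K\text{ with }c\|k'\|<r. \tag{2.7}$$
For these $k'$, *all* solutions in $B_r(x_0)$ for the right-hand side $y_0+k'$ therefore lie in $\bar B_{c\|k'\|}(x_0)$.

Let $x$ be close to $x_0$, and write $F(x)-y_0=k'-k$ as in (2.1). There are arbitrarily small $h\in K$ such that (2.7) holds for $k'+h$. By $K$-openness, there is $x'\in B_r(x_0)$ with
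$$F(x')=F(x)+k+h=y_0+k'+h,\qquad\|x'-x\|\le c\|k+h\|.$$
Then $\|x'-x_0\|\le c\|k'+h\|$, and letting $h\to0$ proves (2.5).

Choose $U=B_\rho(x_0)$, with $\rho<r$, so that (2.5) holds on $\operatorname{cl}U$. Choose $V=B_s(y_0)$ with $cs/\alpha+2cs<\rho$, and write $N(y)=N(y,U)$. Then $V$ is disjoint from $F(\partial U)$. Proposition 2.1(b) with $A=\bar B_{cs/\alpha}(x_0)$ shows that, for every $y\in V$,
$$N(y')\ge N(y)\quad\text{for a.e. }y'\in V\cap(y+K). \tag{2.8}$$

For $j=1,\dots,M$, define the open sets
$$P_j=\{y\in V\mid N(y)\ge j\}+\operatorname{int}K.$$
They decrease with $j$ and satisfy $P_j+K\subset P_j$. Each point of $V$ with $N\ge j$ lies in $\operatorname{cl}P_j$. By (2.8) and Lindelöf's theorem, $N\ge j$ a.e. on $V\cap P_j$. By (2.7), $y_0\in\operatorname{cl}P_j$, and hence $y_0+\operatorname{int}K\subset P_j$.

Let $m$ be the number of indices $j$ with $y_0\in P_j$. Keeping the sets $P_j$ fixed, shrink $V$ so that $V\subset P_j$ for $j\le m$. If $j>m$, then $P_j$ is a nonempty proper open set invariant under addition of $K$. Hence $K\neq\mathbf R^n$, and $P_j$ is the strict epigraph of a function on $\bar y^\perp$ with Lipschitz constant $\sqrt{1-\alpha^2}/\alpha$. Its boundary contains $y_0$. Off these boundaries,
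$$N(y)\le\#\{j\mid y\in P_j\}\quad\text{in }V,$$
with equality almost everywhere.

The right-hand side equals $m$ on $V\cap(y_0-\operatorname{int}K)$ and $M$ on $V\cap(y_0+\operatorname{int}K)$. By the degree formula, $N$ has constant parity a.e. in $V$. Thus $M=m+2p$ for an integer $p$. For the same reason, each open set $V\cap(P_{m+2i-1}\setminus\operatorname{cl}P_{m+2i})$ is null, and hence empty. Since $\operatorname{int}\operatorname{cl}P_j=P_j$, the sets $P_{m+2i-1}$ and $P_{m+2i}$ coincide in $V$. Put $G_i=P_{m+2i}$. This proves (ii), and it proves (iii) except for the openness of
$$V_0=\{y\in V\setminus\Gamma\mid N(y)=\nu(y)\}.$$

The first assertion of (iv) follows from Proposition 2.2, because $\nu$ is locally constant off $\Gamma$. For the second, let $y\in V\cap\Gamma_i$. Then $\nu\ge m+2i$ on $y+\operatorname{int}K$, while $\nu\le m+2i-2$ on $y-\operatorname{int}K$. So $N$ is not a.e. constant near $y$.

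Suppose that $F$ were metrically regular at each of the finitely many solutions in $U$. Surround them by small disjoint balls $U_l$ on which $F$ is open. By the Černavskii–Väisälä theorem, $J$ does not change sign in any $U_l$. Hence $N(y')=\sum_l|\deg(F,U_l,y)|$ for a.e. $y'$ near $y$, a contradiction.

Finally, let $y\in V_0$. By (iv), each of its $\nu(y)$ solutions persists for all nearby right-hand sides, and by (iii) there is no room for further solutions. Thus $V_0$ is open, and $F^{-1}$ has a single-valued localization at each solution. This localization is Lipschitz by (iv). Since $J\ne0$ a.e., preimages of null sets are null, which gives (v). ■

## 3 Criterion for Directional Metric Regularity

We first show that a mapping satisfying the divergence condition cannot have small folds when it is close to an injective mapping.

**Proposition 3.1** *Let the mappings $F_j$ have a common Lipschitz constant and satisfy the divergence condition on an open ball $B$, with the same $K$ and $c$. Suppose that they converge uniformly to an injective mapping $H$ with orientation $\sigma\in\{1,-1\}$.*

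*Then each $z\in B$ has a neighborhood in which, for all large $j$, $\operatorname{sgn}\det F_j'=\sigma$ at every point where $F_j'$ exists and is invertible.*

**Proof.** Choose $r$ with $\bar B_{2r}(z)\subset B$, and put $U=B_r(z)$. Let $N_j(y)$ be the number of solutions of $F_j(x)=y$ in $U$. By Proposition 2.1(c), $N_j\le M_0$ for an integer $M_0$ independent of $j$.

By invariance of domain, there is a ball $V$ centered at $H(z)$ with $\operatorname{cl}V\subset H(B_{r/2}(z))$ and $c\operatorname{diam}V<r/2$. For large $j$,
$$F_j^{-1}(V)\cap\operatorname{cl}U\subset B_{r/2}(z),\qquad\deg(F_j,U,y)=\sigma\quad\forall\,y\in V.$$
By Proposition 2.1(b), $N_j$ satisfies (2.8) on $V$.

Choose open balls $W_0,\dots,W_{M_0}\subset V$ with $H(z)\in W_0$ and $W_{i+1}-W_i\subset K$. Then $N_j\ge\max_{W_i}N_j$ a.e. on $W_{i+1}$.

Suppose that $\max_{W_0}N_j\ge2$ for infinitely many $j$. If $N_j$ is not a.e. constant on $W_{i+1}$, then $\max_{W_{i+1}}N_j>\max_{W_i}N_j$. This cannot happen $M_0$ times. Passing to a subsequence, we find one ball $W=W_i$ on which $N_j$ equals a constant $q_j\ge2$ almost everywhere.

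Take open balls $D$ and $W'$ with $\operatorname{cl}D\subset U\cap H^{-1}(W)$ and $\operatorname{cl}W'\subset H(D)$. For large $j$, we have $F_j(D)\subset W$ and $U\cap F_j^{-1}(W')\subset D$. By Proposition 2.2, $F_j$ is open on $D$. Its fibers there are finite, so its Jacobian does not change sign on $D$. The degree formula on $W'$ now gives $q_j=|\sigma|=1$, a contradiction.

Thus $N_j\le1$ on $W_0$ for large $j$. For these $j$ and all $x$ in a fixed neighborhood of $z$, the point $x$ is the only preimage of $F_j(x)$ in $U$. Its local degree is therefore $\sigma$. If $F_j'(x)$ is invertible, the local degree equals $\operatorname{sgn}\det F_j'(x)$. ■

**Theorem 3.1** *Let $F:\mathbf R^n\to\mathbf R^n$ be Lipschitz-continuous near $x_0$. Assume that $n\le2$, or that $F$ is directionally differentiable at every point near $x_0$.*

*Then $F$ is metrically regular at $x_0$ in the direction $\bar y$, with constants $c$ and $\delta$, if and only if it satisfies the divergence condition for $K$ and $c$ near $x_0$.*

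**Proof.** Sufficiency is Proposition 2.1(a), and it requires neither of the two additional assumptions.

Conversely, let $F$ be $K$-open at the rate $c$ on a small ball $\Omega$ centered at $x_0$. Put
$$F_{x,r}(z)=\frac{F(x+rz)-F(x)}r.$$
If $F$ is directionally differentiable at $x$, then $F_{x,r}\to F'(x;\cdot)$ uniformly on bounded sets as $r\downarrow0$. Hence $F'(x;\cdot)$ is $K$-open on $\mathbf R^n$ at the rate $c$. In particular, $F'(x)$ is invertible and satisfies (2.2) wherever it exists. It remains to prove (2.3).

**The case $n\le2$.** A *triod* is a union of three arcs which meet pairwise only at one common endpoint. The line contains no triods. By Moore's theorem [17], any family of pairwise disjoint triods in the plane is countable. This theorem was applied to level sets of Lipschitz mappings in [1].

Fix a unit vector $k\in K$ and a nonnegative $\varphi\in C_c^\infty(\Omega)$. Put $A=\operatorname{supp}\varphi$, and choose $\tau>0$ with $A^{c\tau}\subset\Omega$. For $x\in A$, apply (1.2) repeatedly with the step $\tau k/j$, and let $j\to\infty$. The Arzelà–Ascoli theorem gives a $c$-Lipschitz curve $\gamma_x:[0,\tau]\to\Omega$ with
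$$\gamma_x(0)=x,\qquad F(\gamma_x(t))=F(x)+tk.$$

Suppose that $x\ne x'$, $F(x)=F(x')$, and $\gamma_x(t)=\gamma_{x'}(t)$ for some $t<\tau$. For the least such $t$, the arcs $\gamma_x[0,t]$, $\gamma_{x'}[0,t]$ and $\gamma_x[t,\tau]$ form a triod in the preimage of the line $F(x)+\mathbf Rk$. This is impossible if $n=1$, and it happens for at most countably many such lines if $n=2$. Hence, for a.e. $y$, the mapping $x\mapsto\gamma_x(t)$ is injective on $A\cap F^{-1}(y)$ for every $t<\tau$.

For $x\in A$ and $t\in(0,\tau)$, define the lower semicontinuous function
$$\varphi_t(x)=\min\{\varphi(x')\mid\|x'-x\|\le ct,\ F(x')=F(x)+tk\}.$$
The injectivity just proved gives
$$\sum_{x\in A\cap F^{-1}(y)}\varphi_t(x)\le\sum_{x'\in F^{-1}(y+tk)}\varphi(x')\quad\text{for a.e. }y.$$
By the area formula, $\int_A(\varphi_t-\varphi)|J|\,dx\le0$. The quotients $(\varphi_t-\varphi)/t$ are uniformly bounded. At points of differentiability of $F$ they tend to $\langle\nabla\varphi,(F')^{-1}k\rangle$ as $t\downarrow0$. Dominated convergence yields (2.3).

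**The directionally differentiable case.** By continuity in $k$, it suffices to prove (2.3) for each cone $K'=\operatorname{cl}\operatorname{cone}B_{\delta'}(\bar y)$ with $0<\delta'<\delta$. Note that $K'\setminus\{0\}\subset\operatorname{int}K$.

Let $S$ be the set of points of $\Omega$ that have no neighborhood on which (2.3) holds for all $k\in K'$. This set is closed in $\Omega$, and $F$ satisfies the divergence condition for $K'$ on $\Omega\setminus S$. Suppose that $S\ne\emptyset$. We shall find a point of $S$ near which (2.3) holds after all.

*Step 1: a point of uniform convergence.* Extend $F$ from $\Omega$ to a Lipschitz mapping on $\mathbf R^n$. The sets
$$S_{ij}=\Big\{x\in S\ \Big|\ \sup_{\|z\|\le1}\|F_{x,r}(z)-F_{x,r'}(z)\|\le1/j\quad\forall\,r,r'\in(0,1/i]\Big\}$$
are closed in $S$, and $\bigcup_iS_{ij}=S$ for each $j$. By Baire's theorem, there is $\bar x\in S$ which, for each $j$, lies in the relative interior of some $S_{ij}$. Put $H=F'(\bar x;\cdot)$. Since $F_{x,1/i}$ depends continuously on $x$, we obtain
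$$F_{x,r}\to H\quad\text{as }x\to\bar x,\ x\in S,\ r\downarrow0. \tag{3.1}$$
The convergence is uniform on the unit ball and, by scaling, on bounded sets.

*Step 2: the size of $S$.* Since $H$ is positively homogeneous, the set
$$E=\{u\mid H(z+u)=H(z)+H(u)\ \ \forall\,z\}$$
is a linear subspace. Let $x_j\ne x_j'$ be points of $S$ tending to $\bar x$. Put $r_j=\|x_j'-x_j\|$, and suppose that $u_j=(x_j'-x_j)/r_j\to u$. Passing to the limit in
$$F_{x_j,r_j}(z+u_j)=F_{x_j',r_j}(z)+F_{x_j,r_j}(u_j)$$
shows that $u\in E$.

Consequently, near $\bar x$ the orthogonal projection onto $E$ reduces distances between points of $S$ by a factor of at most two. For a small ball $\Omega'$ centered at $\bar x$, it follows that
$$\operatorname{mes}\{x\in\Omega'\mid\operatorname{dist}(x,S)<r\}=O(r^{\,n-\dim E}). \tag{3.2}$$

*Step 3: removing $S$.* Let $\dim E\le n-1$ and $k\in K'$, and consider the distribution $\mu_k=\operatorname{div}\xi_k$. Put
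$$\zeta_r=\max\{0,\min\{1,\,2-\operatorname{dist}(\cdot,S)/r\}\}.$$
For a nonnegative $\varphi\in C_c^\infty(\Omega')$, inequality (2.3) applies to $(1-\zeta_r)\varphi$. Hence
$$\langle\mu_k,\varphi\rangle\ge-\int\langle\nabla(\zeta_r\varphi),\xi_k\rangle\,dx.$$
Let $r\to0$ and use (3.2). If $\dim E\le n-2$, we obtain $\mu_k\ge0$ on $\Omega'$ for all $k\in K'$, contrary to $\bar x\in S$.

If $\dim E=n-1$, we obtain $\langle\mu_k,\varphi\rangle\ge-C\max\varphi$, with $C$ independent of $\varphi$. Apply this to $\varphi_0\pm\psi$, where $|\psi|\le1$ and $\varphi_0$ is a cutoff equal to $1$ on a given compact set containing $\operatorname{supp}\psi$. It follows that $\mu_k$ has order zero. Thus $\mu_k$ is a signed Radon measure on $\Omega'$, and its negative part is concentrated on $S$.

We are left with $\dim E\ge n-1$. Let $e$ be a unit normal to a hyperplane contained in $E$. Then $H$ is linear on each half-space $\pm\langle e,z\rangle\ge0$, with matrices $A_\pm$. These are invertible because $H$ is $K$-open.

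*Step 4: $\det A_+$ and $\det A_-$ have the same sign $\sigma$.* Then $H$ is a homeomorphism with orientation $\sigma$. We claim that $\operatorname{sgn}J=\sigma$ at all points of differentiability near $\bar x$. Otherwise there are such points $x_j\to\bar x$ with $\operatorname{sgn}J(x_j)=-\sigma$.

If infinitely many of them lie in $S$, then $F'(x_j)\to H$ along these points, by (3.1). So $H$ is linear, and $\operatorname{sgn}J(x_j)=\sigma$ for large $j$, which is impossible.

We may therefore assume that $x_j\notin S$. Let $s_j\in S$ be nearest to $x_j$, and put $r_j=\|x_j-s_j\|$. Passing to a subsequence, $(x_j-s_j)/r_j\to z$. For large $j$, the mappings $F_{s_j,r_j}$ satisfy the divergence condition for $K'$ on $B_{1/2}(z)$, and they converge to $H$ by (3.1). Proposition 3.1 gives $\operatorname{sgn}J(x_j)=\sigma$ for large $j$, again a contradiction.

The claim implies that $\operatorname{div}\xi_k=0$ near $\bar x$ for all $k$, contrary to $\bar x\in S$.

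*Step 5: $\det A_+$ and $\det A_-$ have opposite signs.* Then $E=e^\perp$, and $H$ maps both half-spaces onto the same half-space, which contains $K$. Therefore $\pm\langle e,A_\pm^{-1}k\rangle>0$ for $k\in K'\setminus\{0\}$.

Fix a smooth, radially nonincreasing function $\varphi\ge0$ supported in the unit ball, with $\varphi(0)>0$. Writing $\xi_k^H$ for the field associated with $H$, we have, for these $k$,
$$-\int\langle\nabla\varphi,\xi_k^H\rangle\,dz=\Big(|\det A_+|\langle e,A_+^{-1}k\rangle-|\det A_-|\langle e,A_-^{-1}k\rangle\Big)\int_E\varphi>0. \tag{3.3}$$

Let $x_j\in S$, $x_j\to\bar x$ and $r_j\downarrow0$, and put $F_j=F_{x_j,r_j}$. By Step 2, any closed ball disjoint from $E$ is also disjoint from $(S-x_j)/r_j$ for large $j$. Proposition 3.1 then shows that $\operatorname{sgn}\det F_j'\to\operatorname{sgn}\det H'$ almost everywhere.

Together with the weak* convergence of the adjugates, this shows that the integral in (3.3), formed with $F_j$ in place of $H$, converges to the integral for $H$. The convergence is uniform over unit vectors $k$, by linearity. Hence there is $\rho>0$ such that $B_{2\rho}(\bar x)\subset\Omega'$ and
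$$\int\varphi\Big(\frac{x'-x}r\Big)\,d\mu_k(x')>0 \tag{3.4}$$
for all $x\in S\cap B_\rho(\bar x)$, all $r\in(0,\rho)$ and all unit $k\in K'$.

By the Besicovitch differentiation theorem [8], almost every point $x$ with respect to the negative part of $\mu_k$ satisfies $\mu_k(\bar B_r(x))<0$ for all small $r$. At such a point the integral in (3.4) is negative for small $r$, since $\varphi$ is radially nonincreasing. Thus the negative part of $\mu_k$ vanishes on $S\cap B_\rho(\bar x)$, and hence on $B_\rho(\bar x)$. This holds for all $k\in K'$, contrary to $\bar x\in S$.

All cases are impossible, so $S=\emptyset$. ■

Combining the two theorems answers the question of Section 1.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $F$ be metrically regular at $x_0$ in some direction. Then all conclusions of Theorem 2.1 hold, and the following are equivalent:*

(a) *$F$ is metrically regular at $x_0$;*

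(b) *$p=0$;*

(c) *near $x_0$, the points where $F$ is not metrically regular form a set of zero $(n-1)$-dimensional Hausdorff measure.*

**Proof.** By (2.5), $x_0$ is the only solution in $U$ for $y=y_0$. So (a) and (b) are equivalent by Theorem 2.1(iv). Clearly (a) implies (c). If $p\ge1$, then (2.5) and Theorem 2.1(iv) show that the image of the set in (c) contains a neighborhood of $y_0$ in $\Gamma_1$. Since $F$ is Lipschitz, (c) fails. ■

The estimates, and the description of $\Gamma$, cannot be improved in general.

**Example 3.1** Let $K\subset\mathbf R^2$ be a sector of angle $\pi/q$, where $q$ is a positive integer. Consider the group generated by the reflections in its sides, and let $F(x)$ be the point of $K$ in the orbit of $x$. Then $F$ is $K$-open with $c=1$, and $J_0=1$, $\theta=1/(2q)$. Interior points of $K$ have $2q$ preimages, so (2.6) holds with equality.

Next, let $F(x)=(x_1,x_2/\lambda)$ with $\lambda\ge1$, and let $\bar y=(1,0)$, $\delta=\alpha<1$. We can take $c=(1-\alpha^2+\lambda^2\alpha^2)^{1/2}$, while the best constant in the error bound is $\lambda$. As $\alpha\lambda/c\to1$ when $\lambda\to\infty$, the factor $1/\alpha$ in (2.5) is sharp.

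Finally, for any Lipschitz function $g$, the mapping $F(x)=(x_1,g(x_1)+|x_2|)$ is regular in the direction $(0,1)$. Its critical values form the graph of $g$.

A single additional unknown changes the answer completely.

**Example 3.2** We construct a Lipschitz function on $\mathbf R^2$ that is metrically regular in the direction $1$ at every $x\ne0$, but is metrically regular at no point.

Choose inductively closed discs $D_i$, with centers $a_i$, radii $r_i$ and boundary circles $C_i$, so that:

* $0\notin D_i$ and $r_{i+1}\le r_i/5$;
* $D_i\cap C_j=\emptyset$ for $j<i$;
* every open disc contains some $D_i$.

Put $w=1$ on $\bigcup_iC_i$ and $w=8$ elsewhere. Let $d(x)$ be the infimum of $\int w\,ds$ over rectifiable curves from $x$ to $0$. Then $d$ is Lipschitz and $d(x)\ge\|x\|$.

Let $0\le t<d(x)$. Following almost minimizing curves for weighted length $t$ and passing to the limit, we find $x'$ with $\|x'-x\|\le t$ and $d(x')=d(x)-t$. Thus $F=-d$ is regular in the direction $1$, with $c=1$, at every $x\ne0$.

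A curve from $a_i$ to $0$ must reach $C_i$. Before it first does so, it meets no earlier circle, and its distance from $a_i$ takes every value in $[0,r_i)$. The later circles account for a set of such values of measure at most $\sum_{j>i}2r_j\le r_i/2$. This part of the curve therefore has weighted length at least $4r_i$. Hence
$$d(a_i)\ge\min_{C_i}d+4r_i>\min_{C_i}d+\pi r_i\ge\max_{C_i}d.$$
So $F$ has a local minimum inside every $D_i$. It is not open on any disc, and is therefore nowhere metrically regular.

For any $n>l\ge1$, the mapping $x\mapsto(F(x_1,x_2),x_3,\dots,x_{l+1})$ from $\mathbf R^n$ to $\mathbf R^l$ has the same properties on the set $(x_1,x_2)\ne0$, with the direction $(1,0,\dots,0)$.

## 4 Applications to Generalized Equations

Consider the generalized equation
$$y\in\Psi(x)=f(x)+T(x), \tag{4.1}$$
where $T$ is a maximal monotone operator on $\mathbf R^n$ with resolvent $R=(I+T)^{-1}$. Fix $(x_0,y_0)\in\operatorname{graph}\Psi$, and put $z_0=x_0+y_0-f(x_0)$.

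**Theorem 4.1** *Let $f$ be Lipschitz-continuous near $x_0$ with constant $l$. Assume that $n\le2$, or that $f$ and $R$ are directionally differentiable near $x_0$ and $z_0$, respectively. Let $\Psi$ be metrically regular at $(x_0,y_0)$ in a direction $\bar y$, with constants $c$ and $\delta$.*

*Then there exist neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that:*

(i) *for $y\in V$, the number of solutions of (4.1) in $U$ is bounded independently of $y$, and each of them satisfies*
$$\|x-x_0\|\le\frac{1+c(1+l)}\alpha\,\|y-y_0\|;$$

(ii) *the values $y\in V$ for which $\Psi$ fails to be metrically regular at $(x,y)$ for some solution $x\in U$ form the intersection of $V$ with finitely many, possibly zero, Lipschitz hypersurfaces through $y_0$;*

(iii) *for all $y$ in an open subset of full measure in $V$, $\Psi$ is strongly regular at $(x,y)$ for every solution $x\in U$.*

**Proof.** We use the normal map (see [21])
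$$F(z)=f(R(z))+z-R(z).$$
It satisfies the assumptions of Theorem 3.1 near $z_0$. The mapping $z\mapsto(R(z),F(z))$ is a bi-Lipschitz parametrization of $\operatorname{graph}\Psi$ near $(x_0,y_0)$, with inverse $(x,y)\mapsto x+y-f(x)$. Hence the Aubin property of the inverse and the existence of a single-valued Lipschitz localization transfer between $F$ and $\Psi$ at corresponding points. The same is therefore true of metric and strong regularity.

Let $z$ be near $z_0$, put $(x,y)=(R(z),F(z))$, and let $k\in\operatorname{cone}B_\delta(\bar y)$ be small. Definition 1.1 applies to $(x,y+k)$ and gives $x'$ with $y+k\in\Psi(x')$ and $\|x'-x\|\le c\|k\|$. For $z'=x'+y+k-f(x')$ we have
$$F(z')=F(z)+k,\qquad\|z'-z\|\le(1+c(1+l))\|k\|.$$
Thus $F$ is metrically regular at $z_0$ in the direction $\bar y$, and Corollary 3.1 applies.

Let $U'$ be the ball about $z_0$ given by Theorem 2.1. Choose $U$ and $V$ so small that $x+y-f(x)\in U'$ on $U\times V$. Using (2.5), shrink $V$ so that $R(U'\cap F^{-1}(V))\subset U$. For $y\in V$, the nonexpansive mapping $R$ is then a bijection from $U'\cap F^{-1}(y)$ onto $U\cap\Psi^{-1}(y)$. All three assertions follow from Theorem 2.1. ■

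The resolvent is directionally differentiable when $T$ is semialgebraic. This is also the case when $T$ is the normal cone mapping of a $C^2$-cone reducible convex set [4, Theorem 7.2]. Theorem 4.1 therefore covers the Karush–Kuhn–Tucker systems of nonlinear, second-order cone and semidefinite programs with $C^2$ data.

For smooth $f$ and such normal cone mappings, ordinary metric regularity forces a unique solution [7, 15]. Directional regularity does not. The complementarity problem $y\in-x+N_{\mathbf R^n_+}(x)$ is regular at $(0,0)$ in every direction with negative components, and it has $2^n$ solutions for each $y$ with negative components. By Theorem 4.1, regularity in one direction nevertheless gives a Lipschitz estimate in every direction, and strong regularity for almost all nearby right-hand sides.
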